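# A short proof of Gajek's theorem on correcting density estimators, with an amendment to its optimality clause

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gajek (1986) turns a density estimator into a probability density by alternately removing its negative part and restoring its total mass. His theorem assumes that the estimator has integral at least one and finite weighted integrated mean square error, and that the reciprocal of the weight is integrable. Under these assumptions we give a short proof in which convergence reduces to that of one bounded monotone sequence of real numbers. The risk inequality and the convergence statement are obtained in full. The optimality statement is false as printed, and we give a counterexample. We prove it in the form in which estimators are compared sample by sample, with an additional remainder term.

*Key words and phrases.* Nonparametric density estimation, bona fide density, alternating projections.

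## 1. Introduction

Estimators built from higher order kernels or orthogonal series can take negative values. Gajek (1986) proposed an iteration that repairs such an estimator. His Theorem 1 asserts that no step increases the weighted integrated mean square error (IMSE), that the iterates converge to a density of the form $\max(0,\hat f-\alpha/h)$, where $h$ is the weight, and that this density is the best correction. We know of the following approaches to these assertions.

(1) Gajek identifies each step as an orthogonal projection. He obtains pointwise convergence from the nested sets on which the iterates are positive, and norm convergence from a three-part estimate and the dominated convergence theorem. He then shows that the limit is the density nearest to $\hat f$, using orthogonality relations along the whole trajectory and an infinite series of squared step lengths.

(2) For unweighted error, Glad, Hjort and Ushakov (2003) define the correction directly as $\max(0,\hat f-\xi)$. When the positive part of $\hat f$ has integral at least one, $\xi$ can be chosen to give a density, and the error does not increase [see also Tenkorang, Ohene-Obeng and Su (2026), Proposition 5]. The finite-dimensional analogue is the threshold formula for projection onto a simplex [see Chen and Ye (2011)]. This route to the corrected estimator is short, but a further argument is needed to show that the iteration converges to it.

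(3) Bauschke and Borwein (1993) proved norm convergence of alternating projections between the positive cone of a Hilbert lattice and a hyperplane meeting it. Borwein, Sims and Tam (2015) treat this and related results by summing the successive displacements, a device that we also use. For general convex sets norm convergence can fail [Hundal (2004)], and a limit need not be the nearest point of the intersection [Bauschke, Burachik, Herman and Kaya (2020), Example 1.3]. The theorem of Boyle and Dykstra (1986) does give the nearest point, for a modified iteration. A proof along these lines rests on a Hilbert space convergence theorem and must still establish pointwise convergence and the form of the limit.

The present note computes the iterates instead. Successive truncations merge into a single one, so every odd iterate equals $\max(0,\hat f-a_j/h)$ for a number $a_j$. These numbers are nondecreasing and, by a one-line estimate, bounded. Their convergence yields at once the constant $\alpha$, the total mass of the limit, and both modes of convergence. All the required inequalities then come from one expansion of a square. That last step is the classical Lagrange multiplier argument for the threshold formula in (2), and we claim no novelty for it. The proof needs no projection theorem, weak compactness, dominated convergence or separate existence argument for $\alpha$.

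We depart from Gajek's statement in one respect. His part (iii) cannot be proved as printed, because it is false (Remark 1). We prove the version with the infimum taken for each sample, which is also what his own argument supports.

## 2. The main result

Let $S\subset\mathbb R$ be a Borel set of positive Lebesgue measure $\lambda$, and let $h:S\to[0,\infty)$ be a Borel function. Integrals are over $S$ with respect to $\lambda$. Put
$$w=1/h,\qquad W=\int w,\qquad u_+=\max(0,u).$$
We assume $W<\infty$ and delete from $S$ the null set on which $h=0$, where the iteration is undefined.

Let $L$ be the space of Borel functions $g$ with $\|g\|^2=\int g^2h<\infty$, and write $\langle u,v\rangle=\int uvh$. Then $\|w\|^2=W$, and every $g\in L$ is integrable because $2|g|\le g^2h+w$. The class of densities is
$$\mathscr F^*=\Big\{f\in L: f\ge0,\ \int f=1\Big\}.$$

An estimator is a jointly measurable real function $\hat f(t,x^n)$ of $t\in S$ and the sample $x^n=(x_1,\dots,x_n)\in S^n$. Its weighted IMSE is
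$$R(\hat f,f)=E\|\hat f-f\|^2,$$
where the observations are independent with density $f$.

**P-ALGORITHM** [Gajek (1986)]. *Start from $f_0=\hat f$, and for $j=0,1,\dots$ put*
$$f_{2j+1}=(f_{2j})_+,\qquad d_j=\frac1W\Big(\int f_{2j+1}-1\Big),\qquad f_{2j+2}=f_{2j+1}-d_jw. \tag{1}$$

The original algorithm stops when $d_j=0$. From then on the sequence (1) is constant, so we may omit the stopping rule.

For a given sample, the reduction of error that $g\in L$ guarantees against all densities is
$$D(g)=\inf_{f\in\mathscr F^*}\big[\|\hat f-f\|^2-\|g-f\|^2\big].$$

**THEOREM 1.** *Let $W<\infty$, let $1\le\int\hat f<\infty$ for $\lambda^n$-almost every sample, and let $R(\hat f,f)<\infty$ for all $f\in\mathscr F^*$.*

(i) *For every $k$ and every $f\in\mathscr F^*$,*
$$R(\hat f,f)\ge R(f_k,f)+\sum_{i=1}^kE\|f_i-f_{i-1}\|^2 .$$

(ii) *For almost every sample, $f_k$ converges pointwise and in norm to a density $f^*\in\mathscr F^*$, and there is exactly one real number $\alpha=\alpha(x^n)$ for which*
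$$f^*=(\hat f-\alpha/h)_+ .$$

(iii) *For almost every sample, $f^*$ is the unique maximizer of $D$. More precisely, for every $\bar f\in L$,*
$$D(f^*)=\|\hat f-f^*\|^2\ge D(\bar f)+\|\bar f-f^*\|^2. \tag{2}$$
*Consequently $R(\hat f,f)-R(f^*,f)\ge E\|\hat f-f^*\|^2$ for all $f\in\mathscr F^*$.*

**REMARK 1.** The hypotheses and parts (i) and (ii) are Gajek's. His part (iii) claims that
$$\inf_{f\in\mathscr F^*}\big[R(\hat f,f)-R(f^*,f)\big]\ \ge\ \inf_{f\in\mathscr F^*}\big[R(\hat f,f)-R(\bar f,f)\big] \tag{3}$$
whenever $\bar f$ takes values in $\mathscr F^*$ and is a function of $\hat f$. This fails for every sample size.

Take $S=[0,1]$ and $h=1$. Let $\varphi$ equal $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1]$, and define
$$e_c(t,x^n)=1-c\,\varphi(x_1)\varphi(t).$$
The estimator $\hat f=e_2$ equals $3$ on one half of $S$ and $-1$ on the other, and it satisfies all the hypotheses. The only density of the form $(\hat f-\alpha)_+$ has $\alpha=1$, so $f^*=e_1$. Choose $\bar f=e_0=1$. With $\theta=\int f\varphi=E\varphi(x_1)$, we have
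$$\|e_c-f\|^2=\|1-f\|^2+c^2+2c\,\theta\,\varphi(x_1),$$
and hence
$$R(\hat f,f)-R(f^*,f)=3+2\theta^2,\qquad R(\hat f,f)-R(\bar f,f)=4+4\theta^2 .$$
Both infima are attained at $f=1$, so (3) reads $3\ge4$.

The two sides are still $3$ and $4$ if the sampling law is held uniform while $f$ varies. Nor does it help to admit only competitors that never increase the error, since here $\|\hat f-f\|^2-\|\bar f-f\|^2=4+4\theta\varphi(x_1)\ge0$ for every sample and every density $f$.

**REMARK 2.** By (2), inequality (3) is true when each $R$ is replaced by the integrated squared error for the observed sample. It is also true with expectations, if the sampling density in $\mathscr F^*$ is held fixed and the infima extend over all *sample-dependent* $f(\cdot,x^n)\in\mathscr F^*$ with $E\|\hat f-f\|^2<\infty$. Indeed, (2) makes the left side at least $E\|\hat f-f^*\|^2$, which is finite by (iii). The choice $f=f^*$ makes the right side at most $E\|\hat f-f^*\|^2-E\|\bar f-f^*\|^2$. Neither version requires $\bar f$ to be a density or a function of $\hat f$.

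## 3. Proof of Theorem 1

The density $w/W$ belongs to $\mathscr F^*$ and is positive on $S$. Thus $R(\hat f,w/W)<\infty$ implies that $\hat f\in L$ for $\lambda^n$-almost every sample. Fix a sample with $\hat f\in L$ and $\int\hat f\ge1$. By (1), all iterates lie in $L$, and $\int f_{2j+2}=1$ for $j\ge0$.

**LEMMA 1.** *The numbers $a_0=0$, $a_{j+1}=a_j+d_j$ are nondecreasing and have a finite limit $\alpha$. With $f^*=(\hat f-\alpha w)_+$,*
$$|f_k-f^*|\le(\alpha-a_j)\,w\qquad\text{for } k=2j+1,\ 2j+2. \tag{4}$$

**PROOF.** We have $d_j\ge0$ because $\int f_{2j+1}\ge\int f_{2j}\ge1$. Since $(u_+-d)_+=(u-d)_+$ for all real $u$ and all $d\ge0$, induction in (1) gives
$$f_{2j+1}=(\hat f-a_jw)_+ . \tag{5}$$
Wherever this function is positive, $0\le a_j\le\hat fh$ and $f_{2j+1}\le\hat f$. Therefore
$$a_j\le\int a_jf_{2j+1}\le\int\hat f^2h<\infty,$$
and $\alpha=\lim a_j$ is finite.

By (5), $f_{2j+1}-f^*$ lies between $0$ and $(\alpha-a_j)w$. So does $d_jw$, and the difference of these two functions is $f_{2j+2}-f^*$. This proves (4). □

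Part (ii) follows. By (4), $f_k\to f^*$ pointwise, and
$$\|f_k-f^*\|\le(\alpha-a_j)\sqrt W\to0,\qquad \Big|1-\int f^*\Big|\le\int|f_{2j+2}-f^*|\le(\alpha-a_j)W\to0 .$$
Hence $f^*\in\mathscr F^*$. The set $\{f^*>0\}$ therefore has positive measure. Any $\alpha$ that represents $f^*$ equals $(\hat f-f^*)h$ on this set, so $\alpha$ is unique.

**LEMMA 2.** *Let $(u,v)$ be one of the pairs $(f_{i-1},f_i)$, $i\ge1$, or the pair $(\hat f,f^*)$. Then for all $f\in\mathscr F^*$,*
$$\|u-f\|^2\ge\|v-f\|^2+\|u-v\|^2. \tag{6}$$

**PROOF.** The differences $u-v$ are
$$f_{2j}-f_{2j+1}=\min(f_{2j},0),\qquad f_{2j+1}-f_{2j+2}=d_jw,\qquad \hat f-f^*=\min(\hat f,\alpha w).$$
Put $c=0$, $c=d_j$ and $c=\alpha$, respectively. In each case $(u-v)h\le c$, with equality wherever $v\ne0$, and either $c=0$ or $\int v=1$. Since $f$ is a density,
$$\langle u-v,f\rangle\le c=c\int v=\langle u-v,v\rangle .$$
So the last term in $\|u-f\|^2=\|v-f\|^2+\|u-v\|^2+2\langle u-v,v-f\rangle$ is nonnegative. □

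By Fubini's theorem and induction, each $d_j$ is a measurable function of the sample. So is $\alpha$, and thus $f_k$ and $f^*$ are jointly measurable. To obtain (i), add (6) over the pairs $(f_{i-1},f_i)$ with $1\le i\le k$ and take expectations.

For (iii), inequality (6) for the pair $(\hat f,f^*)$ says that $D(f^*)\ge\|\hat f-f^*\|^2$. Taking $f=f^*$ in the definition of $D$ gives
$$D(\bar f)\le\|\hat f-f^*\|^2-\|\bar f-f^*\|^2$$
for every $\bar f\in L$, including $\bar f=f^*$. These two bounds are (2). The final assertion of (iii) is the expectation of (6) for the same pair. □

**REMARK 3.** The proof also gives a rate of convergence for each sample. Put $\rho=W^{-1}\int_{\{f^*>0\}}w\in(0,1]$. By (5), $f_{2j+1}-f^*$ is nonnegative and equals $(\alpha-a_j)w$ on $\{f^*>0\}$. Integration yields $d_j\ge\rho(\alpha-a_j)$, that is, $\alpha-a_{j+1}\le(1-\rho)(\alpha-a_j)$. The bound (4) therefore decreases geometrically, with a ratio that depends on the sample.
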